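\documentclass[12pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}
\usepackage{booktabs}
\usepackage{float}
\usepackage[margin=2.9cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cvar}{\operatorname{CVaR}}
\newcommand{\oce}{\operatorname{OCE}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Esim}{\mathbb{E}^{\mathrm{sim}}}
\newcommand{\Ereal}{\mathbb{E}^{\mathrm{real}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
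\newcommand{\bj}{\mathbf{j}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Near-minimax CVaR regret without burn-in]{Near-Minimax CVaR Regret for
Every Number of Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The best known regret bound for CVaR reinforcement learning in
time-homogeneous tabular MDPs with normalized returns, due to Chen, is
$\widetilde O(\sqrt{SAK/\tau}+(SAHK^{1/4}+S^2AH)/\tau)$. We remove both
lower-order terms. We construct a learner whose regret is
$O(\sqrt{SAK/\tau}\,\log^{3/2}(8SAHK/\delta))$ with probability $1-\delta$,
for all values of the parameters and for arbitrary, unknown reward laws.
Together with a matching lower bound, this identifies the minimax regret as
$\min\{K,\sqrt{SAK/\tau}\}$ up to logarithmic factors. The result is new even
for the mean objective $\tau=1$, where earlier bounds with logarithmic horizon
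dependence carry an additive term of at least $S^2A$. The proof combines an
exchangeability argument, which produces a near-optimal policy from a random
subsample of the data, with a holdout inequality that allows the data to be
reused. The learner solves very large linear programs and is not
computationally efficient.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

The conditional value-at-risk (CVaR) at level $\tau$ is the mean of the worst
$\tau$-fraction of outcomes. Wang, Kallus and Sun~\cite{wang2023} studied
regret for this objective in episodic Markov decision processes (MDPs) with
$S$ states, $A$ actions, horizon $H$, and returns in $[0,1]$. They proved a
lower bound of order $\sqrt{SAK/\tau}$ over $K$ episodes, and matched it in
leading order under a density assumption. Chen~\cite{chen2026a} removed that
assumption and obtained
\begin{equation}
  \widetilde O\!\left(\sqrt{\frac{SAK}{\tau}}
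  +\frac{SAHK^{1/4}+S^2AH}{\tau}\right).
  \label{eq:previous}
\end{equation}
The first term dominates only after a burn-in of order
$S^2A^2H^4/\tau^2+S^3AH^2/\tau$ episodes. The lower bound, in contrast, leaves
room for learning to begin after $SA/\tau$ episodes.

Part of this gap is present even without risk aversion. Analyses of optimistic
value iteration must control a sum of the form
\[
  \sum_{k,h}\bigl(\widehat P_k-P\bigr)(\cdot\mid s_{h,k},a_{h,k})^{\top}
  \bigl(\widehat V_{h+1,k}-V^*_{h+1}\bigr).
\]
When one kernel governs all stages, $\widehat V_{h+1,k}$ is computed from the
same samples as $\widehat P_k$. The usual remedy is a deviation bound that is
uniform over functions of the next state, and it costs an additive $S^2A$.

We use a different kind of learner. In each episode it looks at a fresh random
subsample of its data, and it adds each new transition to that subsample
before acting again. The transition just observed is then exchangeable with
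the stored ones. As a result, no uniform bound over functions of the next
state is needed.

\medskip
\noindent\textbf{Contribution.}
Theorem~\ref{thm:main} bounds the CVaR regret by
$\widetilde O(\sqrt{SAK/\tau})$ with no additive term. The horizon enters only
through a logarithm. The reward laws, which are given to the learner
in~\cite{wang2023,chen2026a}, may be unknown. Corollary~\ref{cor:minimax}
shows that the bound is tight up to logarithms for every $K$ and $\tau$, and
Proposition~\ref{prop:oce} extends it to optimized certainty equivalents. The
improvement is statistical: our learner does not run in polynomial time, and we
make no new claim about CVaR-UCBVI itself.

\begin{table}[H]
  \caption{Regret in time-homogeneous tabular MDPs with returns in $[0,1]$, up
  to logarithms. The bound of~\cite{zhou2026} has no $\log H$ factor.}
  \label{tab:comparison}
  \centering
  \small
  \begin{tabular}{@{}lll@{}}
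    \toprule
    Result & Objective & Regret \\
    \midrule
    Zhang, Ji and Du~\cite{zhang2021} & mean & $\sqrt{SAK}+S^2A$ \\
    Zhou et al.~\cite{zhou2026} & mean & $\sqrt{SAK}+S^8A^3$ \\
    Wang et al.~\cite{wang2023} & CVaR
      & $(\sqrt{SAK}+SAHK^{1/4}+S^2AH)/\tau$ \\
    Chen~\cite{chen2026a} & CVaR
      & $\sqrt{SAK/\tau}+(SAHK^{1/4}+S^2AH)/\tau$ \\
    Theorem~\ref{thm:main} & CVaR and mean & $\min\{K,\sqrt{SAK/\tau}\}$ \\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Related work}

Regret for static CVaR was first studied by Bastani et
al.~\cite{bastani2022}, and Wang et al.~\cite{wang2025} treat optimized
certainty equivalents. Like~\cite{wang2023,wang2025}, we use the state
augmentation of B\"auerle and Ott~\cite{bauerle2011}. We obtain the factor
$\tau^{-1/2}$ by comparison with the budget $0$, an idea taken
from~\cite{chen2026a}. Chen~\cite{chen2026b} has since shown that the minimax
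regret is not $O(\sqrt{SAK/\tau})$, so some unbounded factor is necessary in
Theorem~\ref{thm:main}.

For the mean objective, Zhang, Chen, Lee and Du~\cite{zhang2024} removed the
burn-in when each stage has its own kernel, a model whose minimax rate is
larger by $\sqrt H$. They list the time-homogeneous case as open even with a
simulator. We borrow their doubling batches and their union bound over
profiles. Zhou et al.~\cite{zhou2026} ask whether the burn-in can be removed in
the time-homogeneous case with no dependence on $H$ at all. We return to that
question in Section~\ref{sec:discussion}.

Several of our tools have a history elsewhere. Trajectories are assembled from
stored transitions in~\cite{wang2020}. Bounding Bayesian regret by mutual
information is due to Russo and Van Roy~\cite{russo2016}, and Bubeck et
al.~\cite{bubeck2015} combine it with minimax duality. Conditioning on a random
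number of observations is the pinning device
of~\cite{montanari2008,raghavendra2012}. Exchanging a new point with a stored
one is the leave-one-out argument of~\cite{haussler1994}.
Blanc~\cite{blanc2023} shows that subsampling protects a reused data set from
overfitting. Our holdout inequality is in that spirit, but it must share one
error budget among many data sets.

\section{Problem setting and algorithm}
\label{sec:setup}

\subsection{Model and objective}

The MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H$,
and a fixed initial state $s_1$. Put $S=|\mathcal S|$, $A=|\mathcal A|$ and
$\mathcal X=\mathcal S\times\mathcal A$. Given the past and
$x_h=(s_h,a_h)$, the pair $(r_h,s_{h+1})\in[0,1]\times\mathcal S$ has an
unknown law that depends only on $x_h$. Its two components need not be
independent. We assume that the return $R(\pi)=\sum_{h=1}^Hr_h$ is at most $1$
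almost surely under every policy $\pi$. This class contains the model
of~\cite{wang2023,chen2026a}.

For $\tau\in(0,1]$ and $X\in[0,1]$, we use the
formula~\cite{rockafellar2000}
\begin{equation}
  \cvar_\tau(X)=\max_{b\in[0,1]}\bigl\{b-\tau^{-1}\E(b-X)^+\bigr\}.
  \label{eq:cvar}
\end{equation}
Before episode $k$ the learner chooses a history-dependent policy $\pi_k$,
possibly at random. With $\cvar_\tau^*=\sup_\pi\cvar_\tau(R(\pi))$, where the
supremum is over all history-dependent policies, its regret is
\[
  \Reg_\tau(K)=\sum_{k=1}^K\bigl[\cvar_\tau^*-\cvar_\tau(R(\pi_k))\bigr].
\]

We first reduce to a finite problem. Let $\cY$ be the set of multiples of
$1/(HK)$ in $[0,1]$, and let $\tilde r_h$ be $r_h$ rounded down to $\cY$. The
\emph{outcome} of stage $h$ is
$\xi_h=(\tilde r_h,s_{h+1})\in\Xi:=\cY\times\mathcal S$. We write $P_x$ for its
law given $x_h=x$, and $P_xg$ for the mean of a function $g$ under $P_x$. Set
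$y_1=0$ and $y_{h+1}=\min\{1,y_h+\tilde r_h\}$, so that
\begin{equation}
  R-1/K\le y_{H+1}\le R\qquad\text{almost surely.}
  \label{eq:rounding}
\end{equation}

A \emph{plan} $\pi$ consists of a budget $b\in\cY$ and a deterministic choice
of $a_h$ for every $h$ and every $(\xi_1,\dots,\xi_{h-1})\in\Xi^{h-1}$. There
are finitely many plans, and each defines a history-dependent policy. Fix a
known loss $\ell:\cY^2\to[0,1]$. We abbreviate $\ell(b,y_{H+1})$ to $\ell$ and
put
\[
  V(\pi)=\E_\pi[\ell],\qquad V^*=\min_\pi V(\pi).
\]
By backward induction, $V^*$ is attained by a plan $\pi^*$ whose action depends
only on $(h,s_h,y_h)$. The same induction shows that $V^*$ is not lowered by
allowing policies that randomize or see the unrounded rewards.

For CVaR we take
\begin{equation}
  \ell(b,y)=\tau(1-b)+(b-y)^+\in[0,1].
  \label{eq:loss}
\end{equation}
For $X=y_{H+1}$, the objective in \eqref{eq:cvar} equals
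$1-\tau^{-1}\E\ell(b,X)$. It is piecewise linear in $b$ with breakpoints in
$\cY$, so it is maximized on $\cY$. CVaR is monotone and $1$-Lipschitz in the
supremum norm. Hence \eqref{eq:rounding} gives
$\cvar_\tau^*\le1-V^*/\tau+1/K$ and $\cvar_\tau(R(\pi))\ge1-V(\pi)/\tau$. Since
$\ell(0,\cdot)=\tau$, any sequence of plans satisfies
\begin{equation}
  \Reg_\tau(K)\le1+\frac1\tau\sum_{k=1}^K\bigl(V(\pi_k)-V^*\bigr),
  \qquad V^*\le\tau.
  \label{eq:reduction}
\end{equation}

\subsection{The subsampling learner}
\label{sec:algorithm}

The inputs are $\ell$, a confidence level $\delta\in(0,1)$, and a parameter
$\eta\in(0,1/4]$. Set
\begin{equation}
  L=\Bigl\lceil\log\frac{8SAHK}{\delta}\Bigr\rceil,\quad
  \eps=e^{-L},\quad n_0=1152L^2,\quad J=\lceil\log_2(2HK)\rceil.
  \label{eq:parameters}
\end{equation}
Then $L\ge3$, $SAH\eps\le1/(8K)$, $2^J<4HK$, and $J\le\min\{2HK,3L/2\}$.

\smallskip
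\noindent\emph{Decks and profiles.}
The outcomes observed at $x\in\mathcal X$ are stored, in order of arrival, in
consecutive disjoint batches that we call \emph{decks}. Deck $i=(x,j)$ has
$n_i=2^jn_0$ \emph{cards}, and the card with label $t\in\{1,\dots,n_i\}$ shows
an outcome $B_i(t)\in\Xi$. Let $\cI=\mathcal X\times\{1,\dots,J\}$,
$d=|\cI|=SAJ$, and $B=(B_i)_{i\in\cI}$. No deck of level $J$ is completed
within $K$ episodes.

A \emph{profile} is a map $\bj:\mathcal X\to\{0,\dots,J\}$. If $\bj(x)\ge1$,
then $(x,\bj(x))$ is the \emph{active} deck of $x$. The definitions that follow
refer to a fixed profile, which we omit from the notation.

\smallskip
\noindent\emph{The clock.}
Along a trajectory, define
\begin{equation}
  \lambda_h=\min\Bigl\{1,\sum_{t\le h}2^{-\bj(x_t)}\Bigr\},\quad
  \lambda=\lambda_H,\quad
  \ell^\circ=\ell\,\ind\{\lambda<1\},\quad
  F=\frac\lambda4-\eta\ell^\circ.
  \label{eq:clock}
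\end{equation}
In the score $F\in[-1/4,1/4]$, the clock $\lambda$ serves as an exploration
bonus.

\smallskip
\noindent\emph{Simulation.}
Shuffle the decks uniformly and independently. A plan is \emph{simulated} as
follows. At stage $h$ it selects $a_h$. If $\lambda_h=1$, the run stops, with
$\lambda=1$ and $\ell^\circ=0$. Otherwise $x_h$ has an active deck, and
$\xi_h$ is read from the topmost card of that deck not yet turned over. A run
draws fewer than $2^j\le n_i/8$ cards from a deck $i$ of level $j$. We write
$\Esim_{B,\pi}$ for expectation under the simulation of $\pi$, with $B$ fixed.

\smallskip
\noindent\emph{Previews and rules.}
For each active deck, draw $N_i$ independently and uniformly from
$\{n_i/8,\dots,n_i/4-1\}$. The \emph{preview} lists, for each active deck $i$,
the outcomes on its top $N_i$ cards after shuffling. A \emph{rule} is a map
from previews to plans. A distribution $\mu$ on the finite set of rules
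produces a random plan: draw a rule from $\mu$ and apply it to the preview. We
write $\Esim_{B,\mu}$ when this plan is simulated on the cards \emph{below} the
preview, and $\Ereal_{B,\mu}$ when it is executed in the true MDP. For each
profile, fix
\begin{equation}
  \mu_{\bj}\in\operatorname*{arg\,min}_\mu\ \max_{B,\pi}\
  \Bigl\{\Esim_{B,\pi}\bigl[F-\lambda/8\bigr]
  -\Esim_{B,\mu}\bigl[e^F-1\bigr]\Bigr\},
  \label{eq:game}
\end{equation}
where the maximum is over all possible deck contents and all plans. This is a
finite linear program. Its solution depends neither on the data nor on the
unknown laws $P_x$.

\smallskip
\noindent\emph{The learner.}
At the start of episode $k$, let $\bj_k(x)$ be the number of completed decks of
$x$. Using fresh randomness, draw a preview of the active decks and a rule from
$\mu_{\bj_k}$. Execute the resulting plan $\pi_k$ for all $H$ stages, and store
the outcomes.

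\smallskip
In the analysis we draw all of $B$ in advance, with independent entries
$B_{(x,j)}(t)\sim P_x$. Successive visits to $x$ reveal the entries of its
decks in order. This does not change the law of $(\pi_k)_{k\le K}$.

\subsection{Auxiliary inequalities}

We write $\Ent$ for Shannon entropy, $I$ for mutual information, and $\KL$ for
relative entropy, all in nats. We use the chain rule, Pinsker's inequality, and
the variational inequality
\begin{equation}
  p\,g\le\log(q\,e^g)+\KL(p\,\|\,q)
  \label{eq:variational}
\end{equation}
for laws $p,q$ and a function $g$ on a finite set. The next two lemmas are of a
standard type and are proved in Appendix~\ref{app:auxiliary}. The first is a
form of Han's inequality for sampling without replacement.

\begin{lemma}[Entropy of sublists]
\label{lem:sublist}
Let $U=(U_i)_i$ be a finite family of random lists, where $U_i$ consists of
$m_i$ distinct elements of $\{1,\dots,n_i\}$. Suppose that the law of $U$ is
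invariant under reordering any one list. Let $T_i$ consist of the first
$\beta m_i$ entries of $U_i$, where $\beta\in(0,1]$ and each $\beta m_i$ is an
integer. Then
\[
  \KL(T\,\|\,\mathrm{unif})\le\beta\,\KL(U\,\|\,\mathrm{unif}),
\]
where $\mathrm{unif}$ is the uniform law on families of such lists of the
relevant lengths.
\end{lemma}

\begin{lemma}[Adapted sums]
\label{lem:adapted}
Let $X_k\in[0,1]$ be $\cF_{k+1}$-measurable for a filtration $(\cF_k)$, and put
$m_k=\E[X_k\mid\cF_k]$. For $t>0$, each of the inequalities
\[
  \sum_{k\le K}m_k\le2\sum_{k\le K}X_k+2t,\qquad
  \sum_{k\le K}X_k\le2\sum_{k\le K}m_k+t
\]
fails with probability at most $e^{-t}$.
\end{lemma}

\section{Planning from a random subsample}
\label{sec:planning}

The first main estimate says that a preview suffices to compete, in simulation,
with a plan chosen in full knowledge of the decks.

\begin{lemma}[Exchange bound]
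\label{lem:exchange}
For every profile $\bj$, all deck contents $B$, and every plan $\pi$,
\[
  \Esim_{B,\pi}\bigl[F-\lambda/8\bigr]
  \le\Esim_{B,\mu_{\bj}}\bigl[e^F-1\bigr]+SAH\eps.
\]
\end{lemma}

\begin{proof}
Apply von Neumann's minimax theorem to \eqref{eq:game}. It then suffices to fix
a prior on $(B,\pi)$ and to find one rule that satisfies the inequality on
average. In this proof, all probabilities include the prior.

\smallskip
\noindent\emph{Step 1: the rule.}
Let $X_{i,t}$ be the outcome on the $t$-th card from the top of the shuffled
active deck $i$. The law of $(\pi,X)$ is invariant under permutations of the
positions within any deck. For an integer vector $N$, let
$D_N=(X_{i,t})_{i,\,t\le N_i}$. Given a family $D$ of lists with lengths $N$,
put
\[
  q_i(\xi\mid D)=\PP(X_{i,N_i+1}=\xi\mid D_N=D),
\]
and use the uniform law on $\Xi$ when this is undefined. Then $q_i(\cdot\mid D)$
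does not depend on the order within the lists of $D$. Write $D\oplus_i\xi$ for
$D$ with $\xi$ appended to list $i$.

The state of a run before stage $h$ is $z_h=(b,s_h,y_h,\lambda_{h-1})$, or
$z_h=\dagger$ if the run has stopped. The score is a function $F(z_{H+1})$,
with $F(\dagger)=1/4$. A pair $\theta=(z,a)$ with $z\ne\dagger$ either stops
the run, or draws an outcome $\xi$ from a deck $i(\theta)$ and leads to a known
state $f(\theta,\xi)$. The clock is a multiple of $2^{-J}$, so the number of
such pairs is at most
\begin{equation}
  (HK+1)^2\,2^J SA\le e^{3L}.
  \label{eq:pair-count}
\end{equation}

Define $W_{H+1}(z,D)=F(z)$ and $W_h(\dagger,D)=1/4$. For $z\ne\dagger$ and
$h\le H$, let $W_h(z,D)=\max_a\overline W_h((z,a),D)$. Here
$\overline W_h(\theta,D)=1/4$ if $\theta$ stops the run, and otherwise
\[
  \overline W_h(\theta,D)=\log\sum_{\xi\in\Xi}q_{i(\theta)}(\xi\mid D)
  \exp W_{h+1}\bigl(f(\theta,\xi),D\oplus_{i(\theta)}\xi\bigr).
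\]
All these values lie in $[-1/4,1/4]$ and do not depend on the order within the
lists of $D$.

Given a preview $D$, our rule selects the budget that maximizes
$W_1((b,s_1,0,0),D)$. It then plays maximizing actions, appending each observed
outcome to $D$, and plays a fixed action once the clock has reached $1$. Ties
are broken in a fixed way. Given $N$, specifying the preview and the outcomes
so far is the same as specifying an initial segment of each active deck. The
next outcome therefore has conditional law $q_{i(\theta)}(\cdot\mid D)$ for the
current $D$. By backward induction, the score of the rule satisfies
\begin{equation}
  \E[e^F-1]=\E\Bigl[\exp\max_bW_1\bigl((b,s_1,0,0),D_N\bigr)\Bigr]-1
  \ge\E\Bigl[\max_bW_1\bigl((b,s_1,0,0),D_N\bigr)\Bigr].
  \label{eq:rule-value}
\end{equation}

\smallskip
\noindent\emph{Step 2: exchanging two cards.}
Now simulate $\pi$ from the \emph{tops} of the same shuffled decks. For the
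rest of the proof, $z_h$, $a_h$ and $\lambda$ refer to this run. The run does
not depend on $N$, and every card that it draws belongs to $D_N$. Put
\[
  \Psi_h=\E\,W_h(z_h,D_N).
\]
Then $\Psi_1$ is at most the right side of \eqref{eq:rule-value}, while
$\Psi_{H+1}$ is the expected score of $\pi$. It remains to prove
\begin{equation}
  \Psi_{H+1}-\Psi_1\le\E\lambda/8+SAH\eps.
  \label{eq:psi-goal}
\end{equation}

Fix a stage $h$ and an active deck $i$ of level $j$, and put $m=n_i/8$. Let
$\chi$ be the indicator that $\pi$ draws from deck $i$ at stage $h$, and let
$p=\E\chi$. Set $\theta=(z_h,a_h)$ if $\chi=1$, and $\theta=\bot$ otherwise.
For deterministic $N$, define
\[
  \phi(N)=\E\bigl[\chi\,W_{h+1}(z_{h+1},D_N)\bigr].
\]
Let $e_i$ be the $i$-th unit vector. We claim that, for every possible vector
$N$ of preview lengths,
\begin{equation}
  \phi(N+e_i)
  =\E\bigl[\chi\,W_{h+1}\bigl(f(\theta,X_{i,N_i+1}),D_{N+e_i}\bigr)\bigr].
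  \label{eq:swap}
\end{equation}
To see this, partition $\{\chi=1\}$ according to the value of $\theta$ and the
position $t\le m\le N_i$ of the card drawn at stage $h$. Each part is an event
in $(\pi,X)$ that involves deck $i$ only through its first $t-1$ cards.
Exchanging positions $t$ and $N_i+1$ of deck $i$ preserves this event and the
law of $(\pi,X)$, and it only reorders $D_{N+e_i}$. It turns
$z_{h+1}=f(\theta,X_{i,t})$ into $f(\theta,X_{i,N_i+1})$. This proves
\eqref{eq:swap}.

Apply \eqref{eq:variational} to the law of $X_{i,N_i+1}$ given $(\theta,D_N)$,
with reference law $q_i(\cdot\mid D_N)$. Since
$\overline W_h(\theta,\cdot)\le W_h(z_h,\cdot)$ on $\{\chi=1\}$, we obtain
\begin{equation}
  \phi(N+e_i)\le\E\bigl[\chi\,W_h(z_h,D_N)\bigr]
  +I(\theta;X_{i,N_i+1}\mid D_N).
  \label{eq:one-step}
\end{equation}

\smallskip
\noindent\emph{Step 3: averaging over the preview length.}
Hold the other coordinates of $N$ fixed and sum over $N_i=m,\dots,2m-1$. The
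differences $\phi(N)-\phi(N+e_i)$ telescope to at most $p/2$. By the chain rule
and \eqref{eq:pair-count}, the information terms sum to at most
\[
  \Ent(\theta)\le p\log(e^{3L}/p)+p\le(4L+1)p+\eps,
\]
where we used $p\log(\eps/p)\le\eps$. Dividing by $m$ and averaging over the
other coordinates gives, now with $N$ random,
\[
  \E\bigl[\chi\,\bigl(W_{h+1}(z_{h+1},D_N)-W_h(z_h,D_N)\bigr)\bigr]
  \le\frac{5Lp+\eps}{m}\le\frac{2^{-j}p}{8}+\eps.
\]
The last step uses $40L/n_0\le1/8$. If $\pi$ draws no card at stage $h$, then
$W_{h+1}(z_{h+1},D_N)=1/4\le W_h(z_h,D_N)$. Finally, the quantities $2^{-j}$
add up to at most $\lambda$ over the draws of a run. Summing over the $H$
stages and the at most $SA$ active decks proves \eqref{eq:psi-goal}.
\end{proof}

The argument pays for the entropy of the comparator's \emph{current}
state--action pair, which is logarithmic in the parameters. It does not pay for
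a description of the comparator's policy or value function.

We next check that the optimal plan does well in simulation. Since $\pi^*$ does
not depend on the data, a union bound suffices.

\begin{lemma}[Simulated benchmark]
\label{lem:benchmark}
With probability at least $1-\eps$ over $B$, every profile satisfies
\[
  \Esim_{B,\pi^*}\bigl[F-\lambda/8\bigr]\ge-(\eta+\eta^2)V^*-H\eps.
\]
\end{lemma}

\begin{proof}
Let $v_h(s,y)\in[0,\eta]$ be the logarithm of the expectation of $e^{\eta\ell}$
when $\pi^*$ is run in the true MDP from $(s,y)$ at stage $h$. Then
$v_1(s_1,0)\le\E_{\pi^*}e^{\eta\ell}-1\le(\eta+\eta^2)V^*$. For each $(h,s,y)$,
let $x$ be the pair that $\pi^*$ selects there, and put
\[
  w(\tilde r,s')=v_{h+1}\bigl(s',\min\{1,y+\tilde r\}\bigr)-v_h(s,y).
\]
Thus $|w|\le1$ and $P_xe^w=1$.

Take a deck $i=(x,j)$ and an integer $0\le t<H$ with $t\le n_i/2$. Over the
joint randomness of $B$ and the shuffle, the cards below position $t$ are
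independent with law $P_x$. By Markov's inequality, the sum of $w$ over these
cards exceeds $6L$ with probability at most $e^{-6L}$. There are at most
$4SH^4K^2\le e^{4L}$ choices of $(h,s,y,j,t)$. Hence the event $\mathcal E$
that some such sum exceeds $6L$ has probability at most $\eps^2$. With
probability at least $1-\eps$, therefore, $\PP(\mathcal E\mid B)\le\eps$.

Fix such a $B$ and any profile. Follow $v_h(s_h,y_h)$ along the simulation of
$\pi^*$, freezing it if the run stops. Its final value is at least
$\eta\ell^\circ$. At a draw from a deck $i$ of level $j$, its expected
increment given the cards drawn so far is the average of the corresponding $w$
over the remaining cards of that deck. This average is always at most $1$.
Outside $\mathcal E$, it is at most $12L/n_i\le2^{-j}/8$. Consequently,
\[
  \Esim_{B,\pi^*}[\eta\ell^\circ]
  \le v_1(s_1,0)+\Esim_{B,\pi^*}[\lambda/8]+H\eps.
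\]
Since $F-\lambda/8=\lambda/8-\eta\ell^\circ$, the claim follows.
\end{proof}

\section{Reusing the data}
\label{sec:reuse}

We must now pass from simulation to the true MDP. The learner's profiles depend
on $B$, and the number of possible profile sequences is exponential in $d$. A
union bound is affordable only if its cost is shared among the $d$ decks. The
second main estimate provides this sharing.

A \emph{probe} for deck $i=(x,j)$ is a procedure with an independent random
seed. It turns over cards one at a time from the tops of any of the shuffled
decks, never using more than half of a deck. It then outputs a function
\[
  w:\Xi\to[-2,2]\qquad\text{with}\qquad P_xe^w\le1.
\]
Its decisions and its output are fixed functions of the seed and the outcomes
it has seen. Its \emph{drift} $\bar w$ is the average of $w$ over the cards of
deck $i$ that it has not turned over. Write $\PP_B$ and $\E_B$ for probability
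and expectation over the seed and the shuffles, with $B$ fixed. The probe is
\emph{$t$-biased} at $B$ if
\[
  \PP_B(n_i\bar w>t)\ge\eps.
\]

\begin{lemma}[Joint holdout bound]
\label{lem:holdout}
Let $\cI'\subseteq\cI$. For each $i\in\cI'$, fix a number $t_i$ and a probe for
deck $i$. The probability over $B$ that the $i$-th probe is $t_i$-biased for
every $i\in\cI'$ is at most
\[
  \exp\Bigl(-\sum_{i\in\cI'}\Bigl(\frac{t_i}{64L}-5L\Bigr)\Bigr).
\]
\end{lemma}

Different probes may show their bias on different rare shuffles, and together
these shuffles may expose every card. The proof shows that one small random
holdout set nevertheless detects each bias with probability at least $1/2$.

\begin{proof}
Put $\gamma=1/(16L)$, so that every $\gamma n_i$ is an integer. For $i\in\cI$,
let $U_i$ list the labels in the bottom half of the shuffled deck $i$, starting
from the bottom. Let $T_i$ consist of its first $\gamma n_i$ entries, and put
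$T=(T_i)_{i\in\cI}$. The function
\[
  \psi(u)=\log\frac{1+e^u}{2}=\frac u2+\log\cosh\frac u2
\]
satisfies $|\psi(u)|\le|u|$ and $\psi(u)\ge u/2+u^2/10$ for $|u|\le2$. With
$w_i$ the output of the $i$-th probe, define
\[
  Z_i=\sum_{t\in T_i}\psi\bigl(w_i(B_i(t))\bigr),\qquad
  \Lambda_i(B,T)=\log\bigl(1+\E_B[e^{Z_i}\mid T]\bigr)\ge0.
\]
Let $\bar\Lambda_i(B)$ be the average of $\Lambda_i(B,T)$ over the uniformly
distributed $T$.

\smallskip
\noindent\emph{Step 1: an exponential moment.}
Fix $T$ and all entries of $B$ whose labels are outside $T$. No probe sees a
card of $T$. Hence, for each seed and each shuffle compatible with $T$, the
function $w_i$ is now fixed. It follows that $\Lambda_i$ depends only on the
entries $(B_i(t))_{t\in T_i}$, so the variables $\Lambda_i$ are conditionally
independent. Since $P_xe^{\psi(w_i)}\le1$ for $i=(x,j)$, each $e^{\Lambda_i}$
has conditional mean at most $2$. Jensen's inequality in $T$ gives
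\begin{equation}
  \E\exp\sum_{i\in\cI'}\bar\Lambda_i(B)\le2^{|\cI'|}.
  \label{eq:moment}
\end{equation}

\smallskip
\noindent\emph{Step 2: bias makes $\bar\Lambda_i$ large.}
Fix $B$ at which the $i$-th probe is $t_i$-biased. Let $Q$ be $\PP_B$
conditioned on $\{n_i\bar w_i>t_i\}$, so that $Q\le\PP_B/\eps$.

Condition on the seed and on the labels turned over by the probe. These
determine $w_i$ and $\bar w_i$, and $T_i$ is then a uniform sample without
replacement from the remaining labels of deck $i$. Let $\sigma^2$ be
$\gamma n_i$ times the average of $w_i^2$ over the remaining cards. The
conditional mean of $Z_i$ is at least $\gamma n_i\bar w_i/2+\sigma^2/10$, and
its conditional variance is at most $\sigma^2$. Since
$\sigma^2/10-\sqrt8\,\sigma\ge-20$, Chebyshev's inequality shows that
\[
  \mathcal G=\{Z_i\ge\gamma t_i/2-20\}
  \qquad\text{satisfies}\qquad Q(\mathcal G)\ge7/8.
\]

Let $\mathcal T$ be the set of values of $T$ for which
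$\PP_B(\mathcal G\mid T)\ge\eps/8$. Then
\[
  Q(\mathcal G,\ T\notin\mathcal T)
  \le\eps^{-1}\PP_B(\mathcal G,\ T\notin\mathcal T)\le1/8,
\]
and so $Q(T\in\mathcal T)\ge3/4$.

The event defining $Q$ depends only on the seed and the top halves of the
decks. Under $Q$, the law of $U=(U_{i'})_{i'\in\cI}$ is therefore invariant
under reordering any one list. Its relative entropy from the uniform law is at
most $\log(1/\eps)=L$. By Lemma~\ref{lem:sublist} with $\beta=2\gamma$, the law
of $T$ under $Q$ has relative entropy at most $1/8$ from the uniform law.
Pinsker's inequality bounds the total variation distance by $1/4$. Thus
$\PP_B(T\in\mathcal T)\ge1/2$.

For $T\in\mathcal T$ we have $\Lambda_i\ge\gamma t_i/2-20-L-\log8$. Since
$\Lambda_i\ge0$ and $L\ge3$,
\[
  \bar\Lambda_i(B)\ge\frac{\gamma t_i}{4}-\frac{20+L+\log8}{2}
  \ge\frac{t_i}{64L}-5L+\log2.
\]
Summing over $i\in\cI'$ and applying Markov's inequality with
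\eqref{eq:moment} completes the proof.
\end{proof}

We absorb the bias by making the clock run faster on some decks. This is done
only in the analysis. For a vector $c=(c_i)_{i\in\cI}$ of positive integers,
put $c_{(x,0)}=1$ and define
\begin{gather*}
  \lambda^c_h=\min\Bigl\{1,\sum_{t\le h}c_{(x_t,\bj(x_t))}2^{-\bj(x_t)}\Bigr\},
  \qquad\lambda^c=\lambda^c_H,\\
  \ell^c=\ell\,\ind\{\lambda^c<1\},\qquad
  G^c=\lambda^c-\eta(1-\eta)\ell^c\in[-1,1].
\end{gather*}
Since $\lambda_h^c\ge\lambda_h$, a simulation that stops has $\lambda^c=1$ and
$\ell^c=0$. Let $\cC$ be the set of such vectors with
$\sum_{i\in\cI}c_i\le2d$. Then $|\cC|=\binom{2d}{d}\le e^{2d}$.

\begin{lemma}[Transfer to the true MDP]
\label{lem:transfer}
With probability at least $1-\eps$ over $B$, the following holds. For every
coordinatewise nondecreasing sequence of profiles, there is one $c\in\cC$ such
that each profile $\bj$ in the sequence satisfies
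\begin{equation}
  \Esim_{B,\mu_{\bj}}\bigl[G^c-\lambda^c/2\bigr]
  \le\Ereal_{B,\mu_{\bj}}\bigl[e^{G^c}-1\bigr]+2SAH\eps.
  \label{eq:transfer}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the probes.}
Fix $\bj$ and $c$. For a plan and any prefix $\xi_{<h}\in\Xi^{h-1}$, let
$v_h(\xi_{<h})$ be the logarithm of the expectation of $e^{G^c}$ when the plan
continues from that prefix in the true MDP. Put
\[
  w_h(\xi)=v_{h+1}(\xi_{<h},\xi)-v_h(\xi_{<h}).
\]
Then $|w_h|\le2$ and $P_{x_h}e^{w_h}=1$. If $\lambda_h^c=1$, then $v_h=G^c=1$
whatever happens later.

For an active deck $i$, define the probe $(\bj,c,h,i)$ as follows. Its seed
consists of the preview lengths and a rule drawn from $\mu_{\bj}$. It turns
over the preview and simulates the resulting plan up to, but not including, the
draw at stage $h$. It outputs $w_h$ if the run is about to draw from deck $i$
and $\lambda_h^c<1$. Otherwise it outputs $0$. This is a valid probe, because
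$\mu_{\bj}$ does not depend on $B$ and at most $3/8$ of each deck is used. Call
the probe \emph{bad} if it is $(c_in_0/2)$-biased at $B$.

Suppose that no probe $(\bj,c,\cdot,\cdot)$ is bad. Given the seed and the
cards already turned over, the next card of a deck is uniform among its
remaining cards. By telescoping, $\Esim_{B,\mu_{\bj}}[G^c-v_1]$ is the sum of
the expected drifts of these probes. For a deck $i$ of level $j$, the drift is
at most $c_i2^{-j}/2$ except on an event of probability at most $\eps$, where
it is at most $2$. It vanishes unless the run draws from deck $i$ at stage $h$
with $\lambda_h^c<1$. Over such draws, the quantities $c_i2^{-j}$ add up to at
most $\lambda^c$. Therefore
\[
  \Esim_{B,\mu_{\bj}}[G^c-v_1]\le\Esim_{B,\mu_{\bj}}[\lambda^c/2]+2SAH\eps.
\]
Now $v_1\le e^{v_1}-1$, and the mean of $e^{v_1}$ over the random plan is
$\Ereal_{B,\mu_{\bj}}e^{G^c}$. This gives \eqref{eq:transfer}.

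\smallskip
\noindent\emph{Step 2: choosing the weights.}
Every nondecreasing sequence of profiles is contained in a maximal chain. A
maximal chain raises one coordinate by $1$ at each step, so it has $d+1$
elements, and there are at most $(SA)^d$ maximal chains.

Given a maximal chain, start with all $c_i=1$. As long as some probe
$(\bj,c,h,i)$ with $\bj$ in the chain is bad, select one and increase $c_i$ by
$1$. If this process ends in fewer than $d$ steps, the final $c$ belongs to
$\cC$ and Step~1 applies to the whole chain.

Otherwise, record the chain and the first $d$ selected triples $(\bj,h,i)$. The
number of possible records is at most
\[
  \bigl(SA\cdot(d+1)\cdot H\cdot d\bigr)^d\le e^{3Ld}.
\]
Fix a record. It determines the weight vector at each step, and hence all $d$
probes. If deck $i$ occurs $u_i\ge1$ times in the record, then $c_i=u_i$ at its
last occurrence. The record can arise only if the probe at that occurrence is
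$(u_in_0/2)$-biased, for every such $i$. Since $\sum_iu_i=d$,
Lemma~\ref{lem:holdout} bounds the probability of this by
\[
  \exp\Bigl(-\frac{dn_0}{128L}+5Ld\Bigr)=e^{-4Ld}.
\]
A union bound over the records leaves a failure probability of at most
$e^{-Ld}\le\eps$.
\end{proof}

\section{Regret analysis}
\label{sec:regret}

Lemmas~\ref{lem:exchange}, \ref{lem:benchmark} and~\ref{lem:transfer} combine
into a bound that improves when the optimal loss is small.

\begin{proposition}[Small-loss regret]
\label{prop:small-loss}
Let $\ell:\cY^2\to[0,1]$, $\eta\in(0,1/4]$ and $\delta\in(0,1)$. With
probability at least $1-\delta$, the learner of Section~\ref{sec:algorithm}
satisfies
\[
  \sum_{k=1}^K\bigl(V(\pi_k)-V^*\bigr)
  \le12\Bigl(\eta KV^*+\frac{170^2\,SAL^3}{\eta}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\cF_k$ be generated by the outcomes and the learner's random choices
before episode $k$. Let $\lambda^c(k)$ be the value of $\lambda^c$ on the
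trajectory of episode $k$, computed with the profile $\bj_k$. This profile and
its active decks are $\cF_k$-measurable, and episode $k$ uses fresh randomness
and fresh outcomes. Hence, almost surely, for all $k$ and all $c\in\cC$,
\begin{equation}
  \E[V(\pi_k)\mid\cF_k]=\Ereal_{B,\mu_{\bj_k}}[\ell],\qquad
  m_k(c):=\E[\lambda^c(k)\mid\cF_k]=\Ereal_{B,\mu_{\bj_k}}[\lambda^c].
  \label{eq:conditional}
\end{equation}

\smallskip
\noindent\emph{Step 1: one episode.}
We use $e^u-1\le u+u^2$ for $|u|\le1$, together with $\lambda\le\lambda^c$ and
$\ell-\lambda^c\le\ell^c\le\ell^\circ$. These give the pointwise bounds
\begin{align*}
  e^F-1&\le\lambda/2-\eta(1-\eta)\ell^\circ\le G^c-\lambda^c/2,\\
  e^{G^c}-1&\le2\lambda^c-\eta(1-2\eta)\ell^c
  \le3\lambda^c-\eta(1-2\eta)\ell.
\end{align*}
Suppose that $B$ satisfies the conclusions of Lemmas~\ref{lem:benchmark}
and~\ref{lem:transfer}. Let $\hat c\in\cC$ be the vector supplied for the
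realized sequence $(\bj_k)_{k\le K}$. Apply Lemmas~\ref{lem:benchmark},
\ref{lem:exchange} and~\ref{lem:transfer}, in that order, with the profile
$\bj_k$. With the pointwise bounds, they yield
\[
  -(\eta+\eta^2)V^*
  \le\Ereal_{B,\mu_{\bj_k}}\bigl[3\lambda^{\hat c}-\eta(1-2\eta)\ell\bigr]
  +4SAH\eps.
\]
Since $1-2\eta\ge1/2$ and $4SAH\eps\le1/K$, it follows from
\eqref{eq:conditional} that
\begin{equation}
  \E[V(\pi_k)-V^*\mid\cF_k]
  \le6\eta V^*+\frac{6\,m_k(\hat c)+2/K}{\eta}.
  \label{eq:episode}
\end{equation}

\smallskip
\noindent\emph{Step 2: summing the clocks.}
Fix $c\in\cC$, and let $\nu_k(x)$ be the number of visits to $x$ in episode
$k$. Then
\[
  \lambda^c(k)\le\sum_{x\in\mathcal X}
  \min\bigl\{1,\ c_{(x,\bj_k(x))}2^{-\bj_k(x)}\nu_k(x)\bigr\}.
\]
For a given $x$, at most $2n_0$ episodes have $\bj_k(x)=0$ and $\nu_k(x)>0$.
Next consider the episodes with $\bj_k(x)=j$, where $1\le j<J$. The last of
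them contributes at most $1$. The others contain fewer than $2^{j+1}n_0$ visits
to $x$ in total, because they do not complete deck $(x,j+1)$. Thus, on every
sample path,
\[
  \sum_{k=1}^K\lambda^c(k)\le2n_0SA+\sum_{i\in\cI}(1+2n_0c_i)\le7n_0d.
\]
Apply the first inequality of Lemma~\ref{lem:adapted} with $t=2d+L$, and take a
union bound over $\cC$. With probability at least $1-\eps$,
\[
  \sum_{k=1}^Km_k(c)\le14n_0d+4d+2L\le15n_0d\qquad\text{for all }c\in\cC.
\]
In particular, this holds for the data-dependent vector $\hat c$.

\smallskip
\noindent\emph{Step 3: conclusion.}
The right sides of \eqref{eq:episode} now sum to at most
$6\eta KV^*+92n_0d/\eta$. Apply the second inequality of
Lemma~\ref{lem:adapted} to $V(\pi_k)-V^*\in[0,1]$, with $t=L$. Outside a
further event of probability $\eps$,
\[
  \sum_{k=1}^K\bigl(V(\pi_k)-V^*\bigr)\le12\eta KV^*+\frac{200\,n_0d}{\eta}.
\]
Finally, $n_0d\le1728\,SAL^3$ and $200\cdot1728\le12\cdot170^2$. The total
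failure probability is at most $4\eps\le\delta$.
\end{proof}

\begin{theorem}[CVaR regret without burn-in]
\label{thm:main}
Let $S,A,H,K\ge1$, $\tau\in(0,1]$, $\delta\in(0,1)$, and
$L=\lceil\log(8SAHK/\delta)\rceil$. Run the learner of
Section~\ref{sec:algorithm} with the loss \eqref{eq:loss} and
\[
  \eta=\min\Bigl\{\frac14,\ 170\sqrt{\frac{SAL^3}{\tau K}}\Bigr\}.
\]
In every MDP of Section~\ref{sec:setup}, with probability at least $1-\delta$,
\begin{equation}
  \Reg_\tau(K)\le\min\Bigl\{K,\ 4100\,L^{3/2}\sqrt{\frac{SAK}{\tau}}\Bigr\}.
  \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
The regret is always at most $K$. If $\eta=1/4$, then
$K\le680L^{3/2}\sqrt{SAK/\tau}$, and \eqref{eq:main} follows. Otherwise,
\eqref{eq:reduction} and Proposition~\ref{prop:small-loss} give
\[
  \Reg_\tau(K)
  \le1+\frac{12}{\tau}\Bigl(\eta K\tau+\frac{170^2SAL^3}{\eta}\Bigr)
  =1+4080\,L^{3/2}\sqrt{\frac{SAK}{\tau}}.\qedhere
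\]
\end{proof}

Let $\mathfrak R_\tau(S,A,H,K)$ be the infimum over learners of the worst-case
expected regret. The lower bound below adapts the Bernoulli construction
of~\cite{wang2023}. We include it to cover every $K$ and $\tau$.

\begin{corollary}[Minimax rate]
\label{cor:minimax}
There is a universal constant $C$ such that, for all $S\ge4$, $A\ge2$, $H\ge3$,
$K\ge1$ and $\tau\in(0,1]$,
\[
  \frac1{64}
  \le\frac{\mathfrak R_\tau(S,A,H,K)}{\min\{K,\sqrt{SAK/\tau}\}}
  \le C\log^{3/2}(SAHK).
\]
The same bounds hold when the reward laws are known.
\end{corollary}

\begin{proof}
For the upper bound, take $\delta=1/(2K)$ in Theorem~\ref{thm:main}.

For the lower bound, put $m=S-3$ and
$\Delta=\frac14\min\{1,\sqrt{mA/(\tau K)}\}$. From $s_1$, every action leads to
a uniformly random one of $m$ context states. Each context $u$ has a special
action $\alpha_u$. From $u$, the process enters an absorbing sink with
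probability $\tau(1-\Delta)/2$ under $\alpha_u$, and with probability $\tau/2$
under any other action. Otherwise it enters a goal state, which pays $1$ and
leads to the sink. All other rewards are $0$.

A $\{0,1\}$-valued return that vanishes with probability $p\le\tau$ has CVaR
equal to $1-p/\tau$. Let $\pi_k(a\mid u)$ be the probability that $\pi_k$ plays
$a$ given that it reaches $u$, and put $Y_{u,a}=K^{-1}\sum_k\pi_k(a\mid u)$.
Then
\[
  \Reg_\tau(K)=\frac{K\Delta}{2m}\sum_u(1-Y_{u,\alpha_u}).
\]
Fix $u$ and the special actions of the other contexts. Let $\PP_a$ be the law
of the interaction when $\alpha_u=a$, and let $\PP_0$ be its law when $u$ has
no special action. The relative entropy of the Bernoulli law with mean $\tau/2$
from the one with mean $\tau(1-\Delta)/2$ is at most $2\tau\Delta^2$, by the
$\chi^2$ bound. The chain rule gives
$\KL(\PP_0\,\|\,\PP_a)\le2\tau\Delta^2(K/m)\E_0Y_{u,a}$. Since
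$\sum_aY_{u,a}=1$, the inequalities of Pinsker and Jensen yield
\[
  \frac1A\sum_a\E_aY_{u,a}\le\frac1A+\sqrt{\frac{\tau\Delta^2K}{mA}}\le\frac34.
\]
For independent uniform special actions, the expected regret is therefore at
least $K\Delta/8$. The claim follows because $m\ge S/4$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Corollary~\ref{cor:minimax} holds uniformly in the parameters. In particular,
it covers risk levels that shrink with $K$ and horizons that are polynomially
larger than $K$, where \eqref{eq:previous} can be vacuous. The average regret
becomes small as soon as $K$ exceeds $SA/\tau$ by a polylogarithmic factor. Our
constants are large, and we pay $L^{3/2}$ where the leading term
of~\cite{chen2026a} pays $L$. That bound is thus smaller by a logarithmic
factor when $K\to\infty$ with the other parameters fixed.

At $\tau=1$, Theorem~\ref{thm:main} answers part of the question of Zhou et
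al.~\cite{zhou2026}. If history-dependent policies are allowed, as
in~\cite{wang2023,chen2026b}, then regret
$\sqrt{SAK}\operatorname{polylog}(SAK)$ is attainable whenever
$\log H\le\operatorname{polylog}(SAK)$. They also suggest looking for a burn-in
lower bound of order $S^{1+\alpha}A$ with $\alpha>0$. Taking $K$ of that order
shows that a lower bound $\Omega(\min\{K,S^{1+\alpha}A\})$ against such
learners would require $\log(SAH)=\Omega(S^{\alpha/3})$. We do not remove the
factor $\log H$.

Proposition~\ref{prop:small-loss} applies to any bounded loss, so the argument
is not specific to CVaR. Let $u:\mathbb R\to\mathbb R$ be concave and
nondecreasing, with $u(0)=0$ and $u(t)\le t$. The optimized certainty
equivalent~\cite{bental2007} of $X\in[0,1]$ is
\[
  \oce_u(X)=\max_{b\in[0,1]}\{b+\E u(X-b)\}.
\]
CVaR corresponds to $u(t)=\min\{t/\tau,0\}$.

\begin{proposition}[Optimized certainty equivalents]
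\label{prop:oce}
Put $\kappa=-u(-1)\ge1$. For a suitable loss and a suitable $\eta$, the learner
of Section~\ref{sec:algorithm} satisfies, with probability at least $1-\delta$,
\[
  \sum_{k=1}^K\Bigl[\sup_\pi\oce_u(R(\pi))-\oce_u(R(\pi_k))\Bigr]
  \le4100\,L^{3/2}\sqrt{\kappa SAK}.
\]
\end{proposition}

Appendix~\ref{app:oce} contains the proof. For tabular MDPs, this extends to
every such utility the square-root dependence
that~\cite{wang2025,chen2026a} obtain for CVaR.

The main remaining question is computational. The distributions $\mu_{\bj}$ are
computable, but the linear program \eqref{eq:game} is far too large to be
practical. The analysis uses only two of their properties: they are fixed in
advance, and they satisfy Lemma~\ref{lem:exchange}. An efficiently executable
randomized rule with these properties would give an efficient learner with the
same regret. We also do not know whether the rate can be attained by policies
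that are Markov in the augmented state.

\appendix

\section{Proofs of the auxiliary inequalities}
\label{app:auxiliary}

\begin{proof}[Proof of Lemma~\ref{lem:sublist}]
First consider one exchangeable list $(Y_1,\dots,Y_m)$ of distinct elements of
$\{1,\dots,n\}$. The relative entropy of its first $t$ entries from the uniform
law is $\Delta_1+\dots+\Delta_t$, where
\[
  \Delta_t=\log(n-t+1)-\Ent(Y_t\mid Y_{<t}).
\]
Let $t<m$ and $r=n-t+1$. By exchangeability,
\[
  \Delta_{t+1}-\Delta_t=I(Y_t;Y_{t+1}\mid Y_{<t})+\log(1-1/r).
\]
Given $Y_{<t}$, the variables $Y_t$ and $Y_{t+1}$ are distinct and have the
same law, which is supported on at most $r$ points. Two independent draws from
that law are distinct with probability at most $1-1/r$. By data processing, the
mutual information is at least $-\log(1-1/r)$. Hence $\Delta_t$ is
nondecreasing, and
$\sum_{t\le\beta m}\Delta_t\le\beta\sum_{t\le m}\Delta_t$.

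For several lists, fix an order of the indices. Let $M_i$ and $M_i'$ be the
numbers of lists of distinct elements of $\{1,\dots,n_i\}$ with lengths
$\beta m_i$ and $m_i$. Given $U_{<i}$, the list $U_i$ is exchangeable.
Conditioning reduces entropy, so the one-list case gives
\begin{align*}
  \KL(T\,\|\,\mathrm{unif})
  &\le\sum_i\bigl(\log M_i-\Ent(T_i\mid U_{<i})\bigr)\\
  &\le\beta\sum_i\bigl(\log M_i'-\Ent(U_i\mid U_{<i})\bigr)
  =\beta\,\KL(U\,\|\,\mathrm{unif}).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adapted}]
On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Therefore
$\exp\sum_{k\le n}(m_k/2-X_k)$ and $\exp\sum_{k\le n}(X_k-2m_k)$ are
supermartingales that start at $1$. Apply Markov's inequality at $n=K$.
\end{proof}

\section{Proof of the extension to optimized certainty equivalents}
\label{app:oce}

\begin{proof}[Proof of Proposition~\ref{prop:oce}]
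Take
\[
  \ell(b,y)=\frac{1-b-u(y-b)}{\kappa}.
\]
Since $u(t)\le t$, we have $\ell\ge0$. Monotonicity and concavity give
$u(y-b)\ge u(-b)\ge-b\kappa$, so $\ell\le1$. The budget $0$ shows that
$V^*\le1/\kappa$. By \eqref{eq:rounding}, every plan satisfies
$\oce_u(R(\pi))\ge1-\kappa V(\pi)$.

Next take any policy and any $b\in[0,1]$. Let $b'$ be $(b-1/K)^+$ rounded down
to $\cY$, and write $y=y_{H+1}$. If $b\ge1/K$, then $b'\ge b-2/K$ and
$y-b'\ge R-b$. If $b<1/K$, then $b'=0$ and $u(R-b)\le u(R)\le u(y)+1/K$,
because $u$ is $1$-Lipschitz on $[0,\infty)$. In both cases,
\[
  b+u(R-b)\le b'+u(y-b')+2/K.
\]
Thus $\sup_\pi\oce_u(R(\pi))\le1-\kappa V^*+2/K$. The regret is consequently at
most $2+\kappa\sum_k(V(\pi_k)-V^*)$. It is also at most $K$, since
$0\le\oce_u(X)\le1$ for $X\in[0,1]$. The proof of Theorem~\ref{thm:main} now
applies with $1/\kappa$ in place of $\tau$.
\end{proof}

\end{document}
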